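# Spurious Local Minimisers for Variational Problems on Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when minimising the homomorphism density of a graph $H$ over graphons of fixed edge density admits a local minimiser that is not global. For connected graphs of odd girth, we show that such minimisers occur at densities arbitrarily close to $1$ if and only if $H$ is not complete. For $H=K_r$, every local minimiser of edge density at least $1-c_0/r$ is global, where $c_0>0$ is an absolute constant. For every other such $H$, the join of sufficiently many pentagons is a strict local minimiser that is not global. For $C_5$, two pentagons suffice.

## 1 Introduction

Numerical optimisation has become a practical way to look for extremal graphs. A basic target is the generalised Turán problem
$$\textbf{(P1)}\qquad \min_{W:\ t(K_2,W)=p} t(H,W),$$
where $W$ ranges over graphons and $t$ denotes homomorphism density.

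Kim, Baek, Lee and Yang (2026) represent $W$ by a neural network and apply gradient descent to (P1). For cliques, their runs recover the known optima. For other graphs the outcome is less reliable: in 20.8% of the 702 instances of their sweep, a known graphon beats the learnt one by more than 1%. They also observe that baselines with fixed blocks get stuck at local optima. Those traps depend on the parameterisation. We ask which graphs $H$ have traps in the space of graphons itself, where no change of parameterisation can remove them.

We answer this at high density for connected graphs whose shortest cycle is odd. This class contains every connected graph with a triangle, the odd cycles and the Petersen graph. For cliques, local optimality implies global optimality throughout the range $p\ge 1-c_0/r$. This strengthens the clique density theorem (Reiher, 2016) on all but $O(r)$ of the infinitely many intervals between Turán densities. For all other graphs in the class, one explicit sequence of graphons provides traps. Thus attaching a single pendant edge to a large clique already changes the answer.

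## 2 Background

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space, and
$$t(H,W)=\int\prod_{ij\in E(H)}W(x_i,x_j)\,dx.$$
We write $W_x=W(x,\cdot)$ for the *row* of $x$, and
$$U=1-W,\qquad u(x)=\int U_x,\qquad \varepsilon=1-p=\int u .$$
The graphon is *regular* if $u$ is constant. A set $I$ is *independent* if $W=0$ almost everywhere on $I^2$. The graphon of a finite graph $G$ is $W_G$.

**Local minimisers.** Let $\delta_\square$ be the cut distance, and let $\delta_1\ge\delta_\square$ be the $L^1$ distance minimised over couplings of the underlying spaces. Densities are continuous on the compact space defined by $\delta_\square$, so (P1) has a global minimiser (Lovász, 2012).

We call $W$ a *local minimiser* if $t(H,W')\ge t(H,W)$ whenever $W'$ has the same edge density and $\delta_1(W,W')$ is small enough. On $[0,1]$, the infimum over couplings equals the infimum over relabellings of $W'$ (Lovász, 2012, Chapter 8). This is therefore ordinary local minimality in $L^1$, or equivalently in $L^2$.

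We call $W$ a *strict cut-local minimiser* if $t(H,W')>t(H,W)$ whenever $W'$ has the same edge density and $\delta_\square(W,W')$ is positive and small enough. A local minimiser is *spurious* if it is not global.

**Clique densities.** For $0<p<1$, there is exactly one complete multipartite graphon of density $p$ whose parts are equal apart from at most one smaller part. Let $F_r(p)$ be its $K_r$-density. We use the following consequence of the Moon–Moser inequalities (Moon and Moser, 1962; Lovász and Simonovits, 1983):
$$t(K_{j+1},W)\ge(1-j\varepsilon)\,t(K_j,W)\qquad\text{whenever } j\varepsilon<1. \tag{1}$$

## 3 Local minimisers at high edge density

**Cliques.** Our first result assumes only the weaker of the two notions of local minimality.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, for all $r\ge3$ and $1-c_0/r\le p<1$, every local minimiser $W$ of (P1) with $H=K_r$ satisfies $t(K_r,W)=F_r(p)$. In particular, it is a global minimiser.*

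The proof, in Appendix C, does not use the clique density theorem. We replace $W$ by a countable weighted graph and study the second variation in its vertex weights. This forces the graph to be a join of triangle-free graphs, and for these the problem reduces to one about symmetric polynomials.

**Joins of pentagons.** Let $G_k$ be the complement of $k$ disjoint $5$-cycles. Equivalently, $G_k$ is the join of $k$ pentagons. Its graphon has edge density $1-3/(5k)$.

**Theorem 3.2.** *Let $H$ be connected and not complete, and suppose that its girth $\ell$ is odd. For all sufficiently large $k$, the graphon $W_{G_k}$ is a strict cut-local minimiser of (P1) at $p=1-3/(5k)$. Its $H$-density exceeds the minimum by at least $N_\ell(1-p)^{\ell-1}/5$, where $N_\ell$ is the number of $\ell$-cycles in $H$.*

**Corollary 3.3.** *A connected graph of odd girth has spurious local minimisers at densities arbitrarily close to $1$ if and only if it is not complete.*

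By compactness, the objective on a small cut-distance sphere around $W_{G_k}$ exceeds its value at the centre by a positive amount. Hence no continuous path of density $p$ that starts close enough to $W_{G_k}$ can reach a global minimiser without increasing $t(H,\cdot)$.

**A small instance.** The traps also appear at moderate densities.

**Proposition 3.4.** *For $H=C_5$ and $p=7/10$, the graphon $W_{G_2}$ is a strict cut-local minimiser of value $0.16520$, while the minimum is at most $0.16321$.*

Theorem 3.2 and Proposition 3.4 are proved in Appendix D.

## A Related work

The minimum in (P1) was found by Razborov (2008) for $K_3$, by Nikiforov (2011) for $K_4$, and by Reiher (2016) for all cliques. Pikhurko and Razborov (2017) and Kim, Liu, Pikhurko and Sharifzadeh (2020) described the minimisers. Ma, Wang and Zhu (2026) extended the bound to pairs of cliques, and Hou, Hu and Wang (2026) proved the exact finite version. For odd cycles, see Bennett et al. (2020) and Im, Kim and Yang (2026). These results give lower bounds and describe the graphs that nearly attain them. Theorem 3.1 is instead an upper bound on the value of every local minimiser.

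Local minimality of constant graphons was studied by Lovász (2011) and by Fox and Wei (2017), who showed that the locally Sidorenko graphs are the forests and the graphs of even girth. Our results concern the complementary class.

Several tools below are borrowed.

- The first-order conditions are of the kind used by Razborov, Nikiforov and Reiher.
- Moving weight inside an independent set is Zykov symmetrisation, as used by Bollobás (1976).
- The recursion in Lemma C.7 is a version, for a fixed number of particles, of the correlation-decay recursions of Weitz (2006) and Michelen and Perkins (2023).
- Lemma D.1 follows the usual passage from strictness conditions to stability; compare Pikhurko, Sliačan and Tyros (2019).

## B Limitations

Theorem 3.1 does not cover densities below $1-c_0/r$, and we do not compute $c_0$. Theorem 3.2 gives a sequence of densities, rather than all densities near $1$. We do not claim that the unsuccessful runs of Kim et al. (2026) ended at local minimisers.

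## C Local minimisers of clique densities

Let $W$ be a local minimiser for $K_r$ with $0<\varepsilon\le c_0/r$, where $c_0$ is sufficiently small. Put $\delta=7r\varepsilon$. For $f:\Omega\to[0,1]$, define $k_0(f)=1$ and
$$k_j(f)=\int\prod_{i\le j}f(x_i)\prod_{i<i'\le j}W(x_i,x_{i'})\,dx,\qquad c(x,y)=k_{r-2}(W_xW_y).$$

### C.1 First-order conditions

**Lemma C.1.** *There is $\mu>0$ such that the following hold almost everywhere.*

1. *$W=1$ where $c<\mu$, and $W=0$ where $c>\mu$.*
2. *The row $W_x$ minimises $\Phi(f)=k_{r-1}(f)-(r-1)\mu\int f$ over all $f:\Omega\to[0,1]$.*
3. *$u(x)\le7\varepsilon$.*

*Proof.* Consider two kinds of direction: moving $W$ towards another graphon on $\Omega$, and moving mass from a set of positive measure to a new vertex with row $f$. Their nonnegative combinations give a convex cone of derivatives $(\dot p,\dot t)$ of the edge and $K_r$-densities. Both signs of $\dot p$ occur.

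No combination has $\dot p=0$ and $\dot t<0$. Indeed, after a step of size $s$, the $O(s^2)$ error in the edge density can be repaired at cost $O(s^2)$ by mixing with the constant $0$ or $1$. Hence $\dot t\ge\binom r2\mu\dot p$ on the cone, for some $\mu$. The first kind of direction gives part 1. The second gives $\Phi(f)\ge\operatorname{ess\,sup}_x\Phi(W_x)$, which is part 2.

Write $k_j=k_j(1)$. Part 1 gives $\mu p\ge\int Wc=k_r$. By (1), $\mu\ge(1-2r\varepsilon)k_{r-2}>0$. If $u(x)>0$, then $c(x,y)\ge\mu$ for some $y$, so $k_{r-2}(W_x)\ge\mu$. Comparing $\Phi(W_x)$ with $\Phi(1)$ gives
$$(r-1)\mu\,u(x)\le k_{r-1}-k_{r-1}(W_x)\le2\bigl(k_{r-2}-k_{r-2}(W_x)\bigr)\le4r\varepsilon k_{r-2}.$$
The middle inequality follows by covering an $(r-1)$-tuple by two $(r-2)$-tuples. This proves part 3. ∎

We record three consequences. Extending a clique by one vertex shows that
$$(1-2\delta)k_{j-1}(f)\le k_j(f)\le k_{j-1}(f)\qquad\text{if }\textstyle\int(1-f)\le\delta,\ 1\le j\le r. \tag{2}$$
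In particular, $k_j$ is positive on products of at most three rows.

Next, let $f$ be a product of at most two rows, and let $0\le f'\le f$ differ from $f$ on a set of positive measure. Then
$$k_{r-2}(f)-k_{r-2}(f')\ge\int(f-f')(z)\,k_{r-3}(fW_z)\,dz>0. \tag{3}$$

Finally, for almost every $x$,
$$\text{if } I_1,I_2\subseteq\{0<W_x<1\}\text{ are independent, then so is } I_1\cup I_2. \tag{4}$$
To see this, put $g_i=\mathbf 1_{I_i}W_x(1-W_x)$. The function $\Phi(W_x+s_1g_1+s_2g_2)$ is affine in each $s_i$ and has a local minimum at the origin. Its mixed coefficient must vanish, and by (2) this means that $W=0$ on $I_1\times I_2$.

### C.2 Reduction to weighted graphs

**Lemma C.2.** *Up to a null set, $\Omega$ is a countable union of independent sets.*

*Proof.* We have $c(x,y)=\langle\varphi_x,\varphi_y\rangle$, where $\varphi_x=W_x^{\otimes(r-2)}$ lies in the separable $L^2$ space of the measure that counts $(r-2)$-cliques. If $c(x,x)>\mu$, the preimage of a small ball around $\varphi_x$ is independent. Countably many such sets cover $\{x:c(x,x)>\mu\}$. Let $Q$ be the set of remaining points.

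On $Q^2$ we have $c(x,y)<\mu$ unless $\varphi_x=\varphi_y$. We claim that the latter forces $W_x=W_y$. By (2), almost every $z$ extends a positive measure of $(r-1)$-cliques in the support of $W_xW_y$. On a typical such clique, $W_x/W_y$ has product $1$ over every $(r-2)$-subset, so it equals $1$ at each vertex. Taking $z$ together with $r-3$ of these vertices gives $W_x(z)=W_y(z)$.

Let $X$ be a class of equal rows of positive measure, and let $x\in X$. By symmetry, $W$ is a constant $\theta$ on $X^2$. Suppose that $0<\theta<1$. Take $\chi=\pm1$ on $X$ and $\chi=0$ elsewhere, with $\int\chi=0$. Subtracting $s\chi\otimes\chi$ preserves the edge density and changes the $K_r$-density by
$$-\binom r3s^3|X|^3k_{r-3}(W_x^3)+O(s^4).$$
This contradicts local minimality, so $\theta\in\{0,1\}$. Remove the classes with $\theta=0$ from $Q$, leaving $Q_1$. Then $W=1$ on $Q_1^2$, and it remains to show that $Q_1$ is null.

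Suppose not, and take a typical $x\in Q_1$. The set $S=\{0<W_x<1\}$ avoids $Q_1$, so it is independent by (4). If $S$ had positive measure, then for typical $y\in S$ we would have $W_xW_y\le W_x^2$, strictly on $S$. By (3), $c(x,y)<c(x,x)\le\mu$, contradicting $W(x,y)<1$. Thus $W_x$ takes only the values $0$ and $1$.

For almost every $y$ with $W(x,y)=0$, we have $c(x,y)\ge c(x,x)$. So (3) gives $W_y=1$ on $\{W_x=1\}\supseteq Q_1$. By Fubini's theorem, $U=0$ on $Q_1\times\Omega$. Hence $\mu\ge c(x,x)=k_{r-2}(1)$. Now (3) and Lemma C.1 give $W\equiv1$, a contradiction. ∎

A *weighted graph* will mean a graphon on a finite or countable set $V$, with vertex weights $w_x>0$, zero diagonal and distinct rows.

**Lemma C.3.** *There is a weighted graph that is a local minimiser and has the same edge and $K_r$-densities as $W$.*

*Proof.* Partition $\Omega$ into independent sets $I_1,I_2,\dots$, and set $W=0$ everywhere on each $I_n^2$. Refine the partition so that the blockwise average $\overline W$ satisfies $\|W-\overline W\|_1<\eta$.

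The quantities $t(K_2,W)$, $t(K_r,W)$ and $\|W-\overline W\|_1$ are affine in the restriction of the measure to any one $I_n$. By Carathéodory's theorem, this restriction can be replaced by a finitely supported measure of the same mass without changing them. Do so for $n=1,2,\dots$. The measures converge in total variation, so the limit has the same three values.

The resulting graphon is within $\delta_1$-distance $2\eta$ of $W$. For small $\eta$ it is therefore a local minimiser. Finally, merge equal rows. ∎

From now on $W$ is a weighted graph, and Lemma C.1 applies to it at every vertex and pair. Put $N[x]=\{y:W(x,y)<1\}$, so that $x\in N[x]$. A set is *closed* if it contains $N[x]$ whenever it contains $x$. The minimal nonempty closed sets are the *components*, and $W=1$ between distinct components. A set is *triangle-free* if it has no three vertices with $W>0$ on all three pairs. Our aim is to show that all components are triangle-free.

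Suppose first that $W$ is regular. If $W(x,y)>0$ for all $x\ne y$, then (4) shows that components have at most two vertices, and the aim is achieved.

Otherwise, move a little weight between distinct $x,y$ with $W(x,y)=0$. Both densities are affine along this move, and both slopes vanish by regularity and Lemma C.1(2). The result is a local minimiser with the same densities. It is irregular, since $u(x)$ is unchanged and $W_x\ne W_y$. Thus in §C.3 and §C.4 we may assume that **$u$ is not constant**.

### C.3 Second-order conditions

Put $A=\max(\mu-c,0)=W(\mu-c)$. This kernel vanishes wherever $W<1$, including the diagonal. Call a pair $x\ne y$ *neutral* if $c(x,y)=\mu$, and associate with it
$$\rho(z)=\frac{\partial c(x,y)}{\partial w_z}=(r-2)W(x,z)W(y,z)\,k_{r-3}(W_xW_yW_z).$$
By (2), $\rho(z)>0$ exactly when $W(x,z)W(y,z)>0$. Below, $\xi$ denotes a finitely supported vector with sum zero, and inner products are unweighted sums.

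**Lemma C.4.** *If $\langle\xi,u\rangle=0$, then $\langle\xi,A\xi\rangle\le0$, and equality implies $A\xi\in\operatorname{span}(1,u)$. Moreover, for every neutral pair, the kernel*
$$G(z,z')=A(z,z')+\bigl(u(z)-u(z')\bigr)\bigl(\rho(z)-\rho(z')\bigr)$$
*is nonnegative, and $G(z,z')=0$ implies $G(z,\cdot)=G(z',\cdot)$.*

*Proof.* Let $\mathcal L=t(K_r,\cdot)/\binom r2-\mu\,t(K_2,\cdot)$ and $\sigma=2\langle\xi,u\rangle$. Replace $w$ by $w+s\xi$. If $\sigma\ne0$, also add $s\sigma/(2w_xw_y)$ to the value of $W$ on a neutral pair $x,y$. This is feasible for at least one sign of $s$.

The edge density changes by $O(s^2)$. Restore it by moving $O(s^2)$ weight between two vertices with different values of $u$. The first derivative of $\mathcal L$ vanishes in all these directions, so $\mathcal L$ changes by
$$s^2\bigl(-\langle\xi,A\xi\rangle+\sigma\langle\xi,\rho\rangle\bigr)+O(s^3).$$
The bracket is therefore nonnegative.

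For $\sigma=0$, this shows that $A$ is negative semidefinite on $\{1,u\}^\perp$, which gives the first statement. In general it says that $\langle\xi,G\xi\rangle\le0$. Since $G$ has zero diagonal, it is a squared Hilbert-space distance, which gives the second statement. ∎

**Lemma C.5.** *For every neutral pair $x,y$, the set $N[x]\cup N[y]$ is closed and triangle-free.*

*Proof.* Since $\rho(x)=\rho(y)=0$, we have $G(x,y)=0$. Hence
$$A(x,\cdot)-A(y,\cdot)=\bigl(u(x)-u(y)\bigr)\rho. \tag{5}$$

We first show that no triangle has three neutral sides. Suppose that $z_1z_2z_3$ does, with $u(z_1)\le u(z_2)\le u(z_3)$. Take $\rho$ and $G$ from the pair $z_2,z_3$. As $\rho(z_1)>0$, the inequality $G(z_1,z_3)\ge0$ forces $u(z_1)=u(z_3)$. Then $G(z_1,\cdot)=G(z_3,\cdot)$, which reads
$$A(z_1,\cdot)-A(z_3,\cdot)=\rho(z_1)\bigl(u-u(z_1)\bigr).$$
The left side is zero by (5) for the pair $z_1,z_3$. So $u$ is constant, a contradiction.

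Now let $u(x)\ge u(y)$. We prove the lemma first for pairs with strict inequality, and then for pairs with equality. Put $S=\{z\in N[x]:W(y,z)>0\}$. For $z\in S$, equation (5) gives $A(y,z)=0$, so the pair $y,z$ is neutral. We claim that $S$ is independent. Suppose that $z,z'\in S$ and $W(z,z')>0$.

- If $u(x)>u(y)$, then (5) gives $\rho(z)=\rho(z')=0$. Thus $G(y,z)=G(y,z')=0$, and so $A(z,z')=G(z,z')=0$. The triangle $yzz'$ has three neutral sides.
- If $u(x)=u(y)\ge u(z)$, then (5) for $y,z$ gives $A(z,z')\le A(y,z')=0$, with the same conclusion.
- If $u(x)=u(y)<u(z)$, then $N[z]\cup N[y]$ is closed and triangle-free by the strict case. It contains $x$, hence $z'$, and hence the triangle $yzz'$.

Each case is impossible, which proves the claim.

The function $f=W_xW_y$ differs from $W_y$ only on $S$. So $\Phi$ is affine between them, with slope zero because $c(y,\cdot)=\mu$ on $S$. Thus $f$ also minimises $\Phi$.

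Let $Y=\{f<1\}=N[x]\cup N[y]$. Increasing $f$ at $z\in Y$ gives $k_{r-2}(fW_z)\ge\mu=k_{r-2}(f)$. By (3), $W_z=1$ on the support of $f$. Since $W(z,z)=0$, it follows that $f=\mathbf 1_{V\setminus Y}$ and that $Y$ is closed. A side of a triangle in $Y$ would have $c>k_{r-2}(f)=\mu$ by (3), contradicting Lemma C.1. ∎

### C.4 Components without neutral pairs

Suppose that a component $C$ has at least two vertices, none of which lies in a neutral pair. We derive a contradiction.

For $x\in C$, the row $W_x$ takes only the values $0$ and $1$, and
$$N[x]=\{z:c(x,z)\ge\mu\}=\{z:A(x,z)=0\}.$$
Let $\Gamma$ be the connected graph on $C$ with these closed neighbourhoods. In this subsection, adjacency and distance refer to $\Gamma$.

**Lemma C.6.** *The graph $\Gamma$ is bipartite and has minimum degree at least two. If distinct $y_1,y_2$ have a common neighbour, then there are neighbours $x_i$ of $y_i$, with $x_i\notin N[y_{3-i}]$, such that*
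$$c(x_1,x_2)+c(y_1,y_2)\le c(x_1,y_2)+c(x_2,y_1). \tag{6}$$

*Proof.* If $N[y]\subseteq N[x]$, then $c(y,\cdot)\ge c(x,\cdot)$. So $N[x]\subseteq N[y]$, and $x=y$ because rows are distinct. In particular, $\Gamma$ has no leaves.

Suppose that $\Gamma$ contains a $3$-cycle. The vectors $\xi$ supported on it form a plane on which $\langle\xi,A\xi\rangle=0$. We claim that some nonzero $\xi$ in this plane has $A\xi=0$. If $u$ is not constant on the cycle, choose $\xi\perp u$. Then $A\xi\in\operatorname{span}(1,u)$ vanishes on the cycle, so it is zero. If $u$ equals $u_0$ on the cycle, then $A$ maps the plane into the line spanned by $u-u_0$, and so has a kernel.

After a change of sign, this $\xi$ has exactly one negative entry, say at $y$. If $\xi_x>0$, then $A\ge0$ gives $N[y]\subseteq N[x]$, which is impossible. So $\Gamma$ has no $3$-cycles.

For an edge $xy$, put $\xi=\mathbf 1_x-\mathbf 1_y$. Orient the edge as $x\to y$ if $u(x)>u(y)$. If $u(x)=u(y)$, then $A\xi=\beta(u-u(x))$ with $\beta\neq0$, and we choose the orientation for which $\beta>0$. Any two oriented edges satisfy
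$$\langle\xi',A\xi\rangle\ge0. \tag{7}$$
This is immediate if either vector is orthogonal to $u$. Otherwise apply Lemma C.4 to $\langle\xi',u\rangle\xi-\langle\xi,u\rangle\xi'$.

For a directed path $x\to y\to z$, (7) gives $A(x,z)=0$, which creates a $3$-cycle. So every vertex is a source or a sink, and $\Gamma$ is bipartite.

Let $v$ be a common neighbour of $y_1$ and $y_2$. If every neighbour of $y_2$ were adjacent to $y_1$, then $N[y_1]\cup N[y_2]\subseteq N[y_1]\cup N[v]$. This would give $c(y_1,y_2)\ge c(y_1,v)\ge\mu$, although $y_1,y_2$ are not adjacent. So $x_2$ exists, and likewise $x_1$. The vertices $y_1,y_2$ are both sources or both sinks. Thus (7) for the edges $x_1y_1$ and $x_2y_2$ gives (6). ∎

Write $o(x,y)$ for the weight of $N[x]\cap N[y]$. Let $\omega>0$ be its supremum over distinct nonadjacent $x,y\in C$. By Lemma C.6, each vertex of $C$ has weight at most $\omega$, and $o(x,y)\le2\omega$ for all distinct $x,y\in C$. Let $D$ be the supremum of $|u(x)-u(y)|$ over the edges of $\Gamma$, and put $\kappa=\omega+D$.

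We need an estimate for $c$ whose error is small compared with $\kappa$, however small $\kappa$ may be. Implied constants in the rest of this subsection are absolute.

**Lemma C.7.** *If $X\subseteq C$ has diameter at most $4$, there are $a>0$ and $b$ such that, for distinct $x,y\in X$,*
$$c(x,y)=b-a\bigl(u(x)+u(y)-o(x,y)+O(\delta\kappa)\bigr).$$

*Proof.* For $f=\prod_{i\le h}(1-t_iU_{z_i})$ with $t_i\in[0,1]$, put $\iota_0=0$ and
$$\pi_j(f,z)=\frac{k_j(fW_z)}{k_j(f)},\qquad \iota_j(f,z)=\frac{j\,k_{j-1}(fW_z)}{k_j(f)}=\frac{j\,\pi_{j-1}(f,z)}{\int f\,\pi_{j-1}(f,\cdot)}. \tag{8}$$
Differentiating $\log k_j(f(1-tU_z))$ in $t$ gives
$$-\log\pi_j(f,z)=\int_0^1\!\!\int U_z\,f\;\iota_j\bigl(f(1-tU_z),\cdot\bigr)\,dt. \tag{9}$$
By (2), $\iota_j\le2r$ for $h,j\le r$. Hence $\pi_j=1-O(\delta)$ and $\iota_j=j(1+O(\delta))$ for $h<r$ and $j\le r$.

Call two lists $(z_i)$ and $(z_i')$ *parallel* if neither repeats a vertex of $C$ and, for each $i$, either $z_i=z_i'\notin C$, or $z_i,z_i'\in C$ are at distance at most $2i+4$.

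*Claim.* There is an absolute $K$ with the following property. Let $h\ge1$ and $h+j\le r$. Given parallel lists of length $h+1$, form $f,f'$ from their first $h$ entries, using the same $t_i$. Then
$$|\iota_j(f,z_{h+1})-\iota_j(f',z'_{h+1})|\le Kh^2r^2\kappa.$$

We use the following comparison. Suppose that two measures have masses at most $7\varepsilon$ that differ by at most $m$. Suppose that two functions, bounded by $B$, differ by at most $e$ at every pair of points taken from the respective supports. Then the two integrals differ by at most $7\varepsilon e+Bm$.

We prove the claim by induction on $j$, the case $j=0$ being trivial. Put $e=K(h+1)^2r^2\kappa$, $\pi=\pi_{j-1}(f,\cdot)$ and $\pi'=\pi_{j-1}(f',\cdot)$. For any $z,z'$ that extend the first $h$ entries to parallel lists, we have
$$|\pi(z)-\pi'(z')|\le\tau,\qquad\text{where }\tau=7\varepsilon e+O(hr\kappa). \tag{10}$$
Indeed, if $z=z'\notin C$, then $U_zf=U_zf'$ is supported outside $C$, and induction applies pointwise in (9). If $z,z'\in C$, delete the listed vertices from the measures $U_zf$ and $U_{z'}f'$, losing mass $O(h\kappa)$. Both remaining masses are $u(z)+O(h\kappa)$. Any two remaining points extend the lists in parallel, so induction and the comparison give (10).

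Next we compare the denominators in (8), writing $\int f\pi=\int\pi-\int(1-f)\pi$. By (10) with $z=z'$, we have $\int|\pi-\pi'|\le\tau+O(h\kappa)$. Outside $C$, the functions $f$ and $f'$ agree. On $C$, the function $1-f$ differs from $\sum_{z_i\in C}t_iU_{z_i}$ by $O(h^2\kappa)$ in $L^1$, and similarly for $f'$. For each $z_i\in C$, the comparison and (10) give
$$\Bigl|\int U_{z_i}\pi-\int U_{z_i'}\pi'\Bigr|\le7\varepsilon\tau+O(h\kappa).$$
Since $7\varepsilon h\le\delta$, the denominators differ by $O(\tau+h^2\kappa)$. By (2), both are at least $1-2\delta$. The difference in the claim is therefore
$$O\bigl(r\tau+rh^2\kappa\bigr)=O\bigl((\delta K+1)h^2r^2\kappa\bigr).$$
This closes the induction when $K$ is large and $\delta$ is small.

Finally,
$$c(x,y)=k_{r-2}(1)\,\pi_{r-2}(1,x)\,\pi_{r-2}(W_x,y).$$
Apply (9) to the last two factors. For fixed $t$, the claim shows that each integrand $\iota_{r-2}$ varies by $O(r^2\kappa)$ over all distinct $x,y\in X$ and all points of integration other than the listed vertices. The listed vertices have weight at most $2\omega$, and there the variation is $O(\delta r)$. Consequently,
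$$\begin{aligned}-\log\pi_{r-2}(1,x)&=\gamma_1u(x)+O(\delta r\kappa),\\ -\log\pi_{r-2}(W_x,y)&=\gamma_2\bigl(u(y)-o(x,y)\bigr)+O(\delta r\kappa),\end{aligned}$$
where $\gamma_1,\gamma_2=(r-2)(1+O(\delta))$ depend only on $X$.

Fix $x_0\in X$. As $u$ varies by at most $4D$ on $X$, there is $c_X>0$ with
$$\log\frac{c(x,y)}{c_X}=-(r-2)\bigl(u(x)+u(y)-2u(x_0)-o(x,y)\bigr)+O(\delta r\kappa).$$
The right side is $O(r\kappa)$, and $r\kappa\le2\delta$. Exponentiating proves the lemma. ∎

For an edge $xy$, choose another neighbour $y'$ of $x$. Then $c(x,y')\ge\mu>c(y,y')$, so Lemma C.7 gives $u(x)-u(y)\le2\omega+O(\delta\kappa)$. Taking the supremum yields $D\le3\omega$.

Now choose distinct nonadjacent $y_1,y_2$ with $o(y_1,y_2)>\omega/2$, and substitute Lemma C.7 into (6). The terms involving $u$ cancel, and $o(x_1,y_2)=o(x_2,y_1)=0$ because $\Gamma$ is bipartite. Thus
$$\omega/2<o(x_1,x_2)+o(y_1,y_2)\le O(\delta\omega),$$
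which is false for small $c_0$. Together with Lemma C.5, this shows that every component is triangle-free.

### C.5 Proof of Theorem 3.1

Let the component $Y_i$ have mass $\nu_i$, and put $e_i=\frac12\int_{Y_i^2}W$. Mantel's theorem gives $e_i\le\nu_i^2/4$. Hence there are numbers $a_m\ge0$, two for each component, with
$$\sum_{j\ge0}\frac{k_j(1)}{j!}z^j=\prod_i(1+\nu_iz+e_iz^2)=\prod_m(1+a_mz).$$
Thus $t(K_j,W)/j!$ is the $j$th elementary symmetric function of $(a_m)$.

We claim that every small change of finitely many $a_m$, preserving nonnegativity and their sum, is realised by a small change of $W$. Components can be rescaled and their edge values decreased. So it suffices to show that a triangle-free weighted graph of density $q<1/2$ has denser triangle-free graphs arbitrarily close to it.

If it is irregular, move weight to a vertex of larger degree. If $q=0$, add a light vertex joined to everything. Otherwise take $x,y$ with $W(x,y)>0$. The supports of their rows are disjoint independent sets. If they cover the graph, one has mass at least $1/2>q$, and we add a light vertex joined to it. If some $z$ lies in neither, move weight $s$ from $z$ to each of $x$ and $y$. This raises the density by $2s^2W(x,y)$, proving the claim.

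By (1), $t(K_r,W)>0$, so at least $r$ entries of $(a_m)$ are positive. Suppose that three of them satisfy $\alpha>\beta\ge\gamma>0$. For small $s>0$, the cubic $(z-\alpha)(z-\beta)(z-\gamma)+s$ has three positive roots. Substituting these roots preserves the first two symmetric functions. It decreases the $r$th by $s$ times the $(r-3)$rd symmetric function of the other entries, which is positive. This contradicts local minimality.

So the two largest of any three positive entries are equal. The positive entries are therefore finite in number, and equal apart from at most one smaller entry. Hence $t(K_r,W)=F_r(p)$. A global minimiser exists and is a local minimiser, so $F_r(p)$ is the minimum. ∎

## D Local minimality of joins of pentagons

### D.1 A sufficient condition

Let $G$ be a graph on $[n]$ whose adjacency matrix has distinct rows $G_1,\dots,G_n$. Fix $\lambda$, and put $\mathcal L=t(H,\cdot)-\lambda t(K_2,\cdot)$. For $f\in[0,1]^n$, write $|f|=\sum f_i$ and
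$$\Psi(f)=\sum_{v\in V(H)}t_v(f)-2\lambda|f|/n.$$
Here $t_v(f)$ is the density of $H$ when $v$ is sent to an extra vertex with row $f$ and the other vertices are sent uniformly to $G$.

**Lemma D.1.** *The graphon $W_G$ is a strict cut-local minimiser if the following hold.*

*(a) $\Psi$ has the same value $\Psi_0$ at all rows, and $\Psi(f)\ge\Psi_0+\gamma\min_i\|f-G_i\|_1$ for some $\gamma>0$.*

*(b) The Hessian of $\mathcal L$ in the vertex weights of $G$ is positive definite on vectors with sum zero.*

*Proof.* Let $W$ tend to $W_G$ in cut distance. As $W_G$ is a step function with values $0$ and $1$, we can relabel so that $\|W-W_G\|_1=o(1)$. Fix a small $\eta>0$. Let $V_i$ consist of the points whose rows are within $L^1$-distance $\eta$ of the step function $G_i$, and let $B$ be the rest. Then $|B|=o(1)$, and $V_i$ differs from the $i$th step by measure $o(1)$.

Let $W'$ be obtained by deleting $B$ and renormalising. Write $f_x$ for the vector of averages of $W_x$ on the steps. Expanding in $|B|$ gives
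$$\mathcal L(W)-\mathcal L(W')=\int_B\bigl(\Psi(f_x)-\Psi_0\bigr)\,dx+o(|B|).$$
For $x\in B$, we have $\|f_x-G_i\|_1>n\eta$ for all $i$. By (a), the difference is positive unless $|B|=0$.

Let $W''$ be the blow-up of $G$ with parts $V_i$, and put $\Delta=W'-W''$. Each row of $\Delta$ has $L^1$-norm at most $2\eta$. On $V_i\times V_j$, the gradient of $\mathcal L$ at $W''$ is $\frac n2\partial_j\Psi(G_i)+o(1)$. By (a), it is bounded away from zero and has the sign of $\Delta$. So the linear term of $\mathcal L(W')-\mathcal L(W'')$ is at least $\gamma'\|\Delta\|_1$, with $\gamma'>0$ independent of $\eta$. Every other term contains two factors $\Delta$ and has modulus at most $2\eta\|\Delta\|_1$. For small $\eta$, the difference is positive unless $\Delta=0$.

Finally, the uniform weights are critical for $\mathcal L$, since its derivative in the $i$th weight is $\Psi_0$. By (b), $\mathcal L(W'')>\mathcal L(W_G)$ unless the parts have equal measure. ∎

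### D.2 An inequality for pentagons

Let $n=5k$, and let $M$ be the identity plus the adjacency matrix of $k$ disjoint $5$-cycles. Thus $M$ represents $U$ for $W_{G_k}$. Let $J_\circ$ be the block-diagonal matrix with all-ones $5\times5$ blocks. The eigenvalues of $M$ are $3$ and $(1\pm\sqrt5)/2$, and $M^2-M-I=J_\circ$.

For $m\ge1$, let $\alpha_0,\alpha_1,\alpha_2$ be the entries of $M^m$ at distances $0,1,2$ within a block. They start at $(1,1,0)$, and multiplication by $M$ sends them to
$$(\alpha_0+2\alpha_1,\ \alpha_0+\alpha_1+\alpha_2,\ \alpha_1+2\alpha_2).$$
Hence $\alpha_0\ge\alpha_1>\alpha_2\ge0$. For $g\in[0,1]^n$, put $q(g)=g^\top M^mg$. Let $q_0$ be its common value on the rows of $M$, and let $d(g)$ be the $\ell^1$-distance from $g$ to the nearest row.

**Lemma D.2.** *Let $0<\eta\le1$ and $\theta=6\alpha_2+(2+\eta)(\alpha_1-\alpha_2)+\alpha_0-\alpha_1$. Then*
$$\alpha_1(|g|-3)^2+\theta(|g|-3)-q(g)+q_0\ge\frac{\eta\,d(g)}{2+d(g)}.$$

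*Proof.* For $m=1$, the left side is
$$|g|^2-g^\top Mg-4|g|+10+\eta(|g|-3).$$
This is affine in each coordinate. It therefore equals the expectation of
$$2e(S)-4|S|+10+\eta(|S|-3),$$
where $S$ contains each $i$ independently with probability $g_i$, and $e(S)$ counts edges of $G_k$ in $S$.

If $|S|=3$, then $e(S)\ge1$, with equality exactly for the rows of $M$. If $|S|=4$, then $e(S)\ge3$. If $|S|\ge5$, then $2e(S)\ge|S|(|S|-3)$. Together with the immediate case $|S|\le2$, this shows that the expression is zero on rows and at least $\eta$ on all other sets.

Let $P$ be the probability that $S$ is not a row. The probability that $S$ differs from a given row in exactly one place is at least $d(g)$ times the probability that it equals that row. Each such set is not a row and arises from at most two rows. Hence $(1-P)d(g)\le2P$, which proves the case $m=1$.

In general,
$$M^m=\alpha_2J_\circ+(\alpha_1-\alpha_2)M+(\alpha_0-\alpha_1)I.$$
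Combine the case $m=1$ with $g^\top J_\circ g\le|g|^2$ and $g^\top g\le|g|$, both of which are equalities on rows. ∎

### D.3 Proof of Theorem 3.2

Let $N_2$, $N_3$ and $N'$ count the two-edge paths, the triangles and the pairs of disjoint edges in $H$. Since $H$ is connected and not complete, it has an induced two-edge path. Thus
$$N_2\ge3N_3+1. \tag{11}$$
Put $a=\ell N_\ell$ and $\eta=1/(2N_2)$, and use Lemma D.2 with $m=\ell-2$. Here $\varepsilon=3/n$, and implied constants depend only on $H$. We use the expansion
$$t(H,W)=\sum_{F\subseteq E(H)}(-1)^{|F|}\,t(F,U). \tag{12}$$
The *rank* of $F$ is the number of edges in a maximal forest of $F$.

**Condition (a).** Expand $t_v(1-g)$ as in (12). A *branch* is a component of $F-v$ joined to $v$. A branch with $j$ vertices contributes a factor $O(|g|n^{-j})$, whose partial derivatives are $O(n^{-j})$. There are three kinds of term.

1. Every branch is joined to $v$ by one edge. By vertex-transitivity, these terms sum to a polynomial $\phi_n(|g|/n)$. As $n\to\infty$, its coefficients converge to those of $\phi(x)=\sum_v(1-x)^{\deg v}$.
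2. $F$ is an $\ell$-cycle through $v$. Since $\ell$ is odd, these terms sum to $-an^{1-\ell}q(g)$.
3. In every remaining term, some branch has at least $\ell$ vertices, or some branch has $\ell-1$ vertices and there is another branch or another nontrivial component. These terms have partial derivatives $O((1+|g|)n^{-\ell})$.

Write
$$\phi_n(x)=\phi_n(\varepsilon)+\phi_n'(\varepsilon)(x-\varepsilon)+b_n(x)(x-\varepsilon)^2.$$
By strict convexity of $\phi$, the polynomials $b_n$ converge uniformly on $[0,1]$ to a positive polynomial $b$, and $b(0)=N_2$. Choose $\lambda$ so that
$$\phi_n'(\varepsilon)+2\lambda=a\theta n^{2-\ell}. \tag{13}$$
By symmetry, $\Psi$ is constant on the rows of $G_k$. Comparing with the nearest row gives
$$\begin{aligned}n^{\ell-1}\bigl(\Psi(1-g)-\Psi_0\bigr)={}&n^{\ell-3}b_n(|g|/n)(|g|-3)^2\\&+a\bigl(\theta(|g|-3)-q(g)+q_0\bigr)+O\bigl((1+|g|)\,d(g)/n\bigr).\end{aligned}$$

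We have $q(g)\le3^m|g|$ and $d(g)\le|g|+3$. So there is a constant $K$ such that, for $|g|\ge K$ and large $n$, the first term dominates and the right side is at least $d(g)$.

For $|g|\le K$ and large $n$, we have $n^{\ell-3}b_n(|g|/n)\ge a\alpha_1$. This is clear for $\ell\ge5$, and for $\ell=3$ it follows from (11). Lemma D.2 then bounds the right side below by a positive multiple of $d(g)$. This proves (a).

**Condition (b).** Give the vertices weights $(1+\xi_i)/n$, with $\sum\xi_i=0$. By symmetry, no $t(F,U)$ has a linear term in $\xi$. For connected $F$ with $j$ vertices, the constant term is $O(n^{1-j})$ and the quadratic term is $O(n^{-j}\|\xi\|_2^2)$. Thus sets $F$ of rank at least three contribute $O(n^{-4}\|\xi\|_2^2)$ to the quadratic term of $\mathcal L$. The remaining contributions are
$$\frac{\lambda-e(H)+2N'\varepsilon}{n^2}\,\xi^\top M\xi+\frac{N_2\bigl(\|M\xi\|_2^2+6\xi^\top M\xi\bigr)-3N_3\,\xi^\top(I+2M)\xi}{n^3}.$$

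Counting the sets $F$ with at most two edges gives
$$\phi_n'(\varepsilon)=-2e(H)+4(N_2+N')\varepsilon+O(n^{-2}).$$
So (13) yields
$$\lambda-e(H)+2N'\varepsilon=\frac{3N_3(1+\eta/2)-6N_2}{n}+O(n^{-2}).$$
This also holds for $\ell\ge5$, where $N_3=0$. Up to $O(\|\xi\|_2^2/n)$, the quadratic term multiplied by $n^3$ is therefore
$$(N_2-3N_3)\|M\xi\|_2^2+3N_3\,\xi^\top J_\circ\xi+\tfrac32N_3\eta\,\xi^\top M\xi.$$
Since $\|\xi\|_2\le2\|M\xi\|_2$, inequality (11) and the choice of $\eta$ show that this is at least $\|\xi\|_2^2/8$. This proves (b), and Lemma D.1 applies.

**The gap.** For any regular graphon, a forest $F$ has $t(F,U)=\varepsilon^{|F|}$. Every other $F$, apart from a single $\ell$-cycle, has rank at least $\ell$. Hence (12) gives
$$t(H,W)=p^{e(H)}-N_\ell\,t(C_\ell,U)+O(\varepsilon^\ell).$$
The entries of $M^3$ are at most $7$, and $M$ has row sums $3$. So $t(C_\ell,U)\le\frac79\varepsilon^{\ell-1}$ for $W_{G_k}$.

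For comparison, let $U=1$ on $\lfloor1/\varepsilon\rfloor-1$ diagonal blocks of side $\varepsilon$. On the remaining diagonal block, of side $s\in[\varepsilon,2\varepsilon)$, let $U=\varepsilon/s$. Let $U=0$ elsewhere. This graphon is regular, and $t(C_\ell,U)\ge(1-2\varepsilon)\varepsilon^{\ell-1}$. As $2/9>1/5$, the theorem follows. ∎

### D.4 Proof of Proposition 3.4

Here $n=10$. Let $J$ be the all-ones matrix, and let $B=J-M$ be the adjacency matrix of $G_2$. Then
$$B^2=4J+M^2,\qquad B^3=37J-M^3,\qquad B^4=232J+M^4.$$
The block entries of $M^2,M^3,M^4$ are $(3,2,1)$, $(7,6,4)$ and $(19,17,14)$.

Take $\lambda=5\tau/n^3$ with $\tau=495/2$. Up to an additive constant,
$$\tfrac{n^4}5\Psi(1-g)=37(|g|-3)^2+31(|g|-3)-g^\top M^3g.$$
Lemma D.2 with $m=3$ and $\eta=1$ has $\theta=31$ and $\alpha_1=6$, so (a) holds.

The quadratic term of $\mathcal L$ in the weights is $5n^{-5}$ times the form of
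$$B\circ B^4+B^2\circ B^3-\tau B=\tfrac{265}2J+31J_\circ+\tfrac{45}2M+24I,$$
where $\circ$ between matrices denotes the entrywise product. The eigenvalues of $M$ exceed $-1$, so this matrix is positive definite and (b) holds.

Finally, $t(C_5,W_{G_2})=\operatorname{tr}(B^5)/10^5=0.16520$. For $\varepsilon=0.3$, the comparison graphon of §D.3 has nonzero eigenvalues $0.7,-0.3,-0.3$. Its $C_5$-density is $0.7^5-2\cdot0.3^5=0.16321$. ∎
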